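# A Converse for General Frameworks in Reinforcement Learning: Bilinear Structure, Privacy and Replicability Are Equivalent

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman rank, Bilinear Classes and the Admissible Bellman Characterization (ABC) are increasingly general sufficient conditions for sample-efficient reinforcement learning (RL). We determine how far such conditions reach. We allow approximate planning, estimation functions of whole trajectories, and a random choice of representation. For every class of Markov Decision Processes (MDPs), four properties are then equivalent: low functional eluder dimension, low bilinear rank, learnability by replicable exploration, and learnability by differentially private exploration. The conversions are polynomial in the bit length of one trajectory and do not depend on the size of the class. When the class is defined by realizability of a model class or value class of polynomial entropy, all four are equivalent to plain learnability. In particular, every learnable finite model class $\mathcal M$ has bilinear rank $O(\log|\mathcal M|)$. The two models left open by the ABC framework are covered as well. Finally, we construct a class that is learnable from two episodes and has no ABC representation of subexponential size.

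## 1 Introduction

Reinforcement learning in a large state space depends on function approximation. Realizability alone does not make it tractable (Weisz et al., 2021), so much of RL theory is a search for additional structure that does.

This search has produced Bellman rank (Jiang et al., 2017), Witness rank (Sun et al., 2019), Bilinear Classes (Du et al., 2021) and the Bellman eluder dimension (Jin et al., 2021). Chen et al. (2022) unified them as ABC classes with low functional eluder (FE) dimension. They asked whether one framework can contain all tractable model-based and model-free classes. They also identified two that theirs misses: $Q^*$ state-action aggregation and deterministic linear $Q^*$.

All of these conditions are sufficient ones. The Decision-Estimation Coefficient (DEC) also gives lower bounds (Foster et al., 2021, 2023). However, its general upper bounds pay for the entropy of the model class, which is usually exponential in model-free problems. It also does not say whether a learnable class must have low rank or low eluder dimension. We therefore ask:

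> *Exactly which RL problems can be explained by low rank or low functional eluder dimension?*

Our contributions are as follows.

- **A characterization.** A class has a small ABC representation if and only if it has a small on-policy bilinear one. This holds if and only if it can be learned replicably, and if and only if it can be learned privately (Theorem 6). No assumption on the class is needed.
- **A converse under realizability.** If the MDPs realizing a finite class of models or value functions can be learned by any algorithm, they have a small bilinear representation (Theorem 7). The two missing models also have one (Corollary 9).
- **A limit.** Some learnable classes have no small representation, although their optimal value functions lie in a small class (Theorem 8).

The positive results concern a relaxed form of the ABC definition, described in §3. The negative result applies to the original definition too. Our conversions are polynomial and do not preserve sharp rates.

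| Class of MDPs | Previously | This paper |
|---|---|---|
| Low FE dimension | Generalizes Bilinear Classes | Bilinear, private, replicable |
| Learnable finite model class | DEC bounds | Bilinear, of logarithmic rank |
| Learnable from $Q^*$-realizability alone | Handled case by case | Bilinear, private, replicable |
| $Q^*$ aggregation, deterministic linear $Q^*$ | Outside ABC | Bilinear, private, replicable |
| Arbitrary class | Rank is a sufficient condition | Bilinear iff private iff replicable |

*Table 1: Summary of results. "Bilinear" refers to Definition 4.*

**Organization.** §2 sets up the problem, §3 defines representations, §4 states the results, and §5 concludes. Related work and proofs are in the appendix.

**Notation.** Logarithms are natural unless a base is shown. TV denotes total variation distance, and $u_+=\max\{u,0\}$.

## 2 Preliminaries

Fix finite state and action spaces with $|\mathcal A|\ge2$, a horizon $H$ and an initial state $s_1$. Each step has a finite set of nonnegative reward values, and the maxima of these sets sum to at most one. An MDP $M$ assigns to each $x=(h,s,a)$ a law $P_M(\cdot\mid x)$ for the outcome $y=(r,s')$.

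Let $\mathcal O$ be the set of trajectories and $b=\log|\mathcal O|$. A bound polynomial in $b$ allows exponentially many states and actions.

Policies may be randomized and history-dependent. The trajectory law factors as $P_M^\pi(o)=\pi(o)M(o)$, where $\pi(o)$ is the product of the action probabilities. The vectors $(\pi(o))_o$ form a compact convex set, so a mixture of policies is a policy. If $\pi=\sum_iq_i\pi_i$, set $w_i(o)=q_i\pi_i(o)/\pi(o)\in[0,1]$, with $0/0=0$. Then

$$\mathbb E_M^\pi[w_iv]=q_i\,\mathbb E_M^{\pi_i}[v]\quad\text{for every }M\text{ and }v:\mathcal O\to\mathbb R.\tag{1}$$

We write $J_M(\pi)$ for the expected return and $V_M^*=\max_\pi J_M(\pi)$.

In episode $t$, a *learner* announces $\pi_t$ and receives $o_t\sim P_M^{\pi_t}$. After $n$ episodes it outputs $\pi_{n+1}$. Its *transcript* is $z=(\pi_1,\dots,\pi_{n+1})$. It has *accuracy $\epsilon$* on $\mathcal M$ if, for each $M\in\mathcal M$, the output is $\epsilon$-optimal with probability at least $0.9$.

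Learners are defined on all input sequences. To avoid measure theory, each learner or random representation uses countably many policies. Our constructions preserve this once numerical answers are rounded to a fine grid.

**Hypothesis classes.** An MDP $M$ *realizes* a model $f$ if $M=f$. It realizes an action-value function $f$ if $Q_M^*=f$. We write $\mathcal M(\mathcal F)$ for the set of all MDPs realizing some $f\in\mathcal F$.

**Definition 1 (FE dimension; Chen et al., 2022).** For $G:\mathcal F\times\mathcal F\to\mathbb R$, $\dim_{\rm FE}(\mathcal F,G,\epsilon)$ is the greatest length of a sequence $f_1,\dots,f_n$ with the following property. For some $\epsilon'\ge\epsilon$ and every $t\ge2$, some $g\in\mathcal F$ satisfies $\sum_{i<t}G(g,f_i)^2\le\epsilon'^2<G(g,f_t)^2$.

**Restricted learners.** Our intermediate model lets the learner see only approximate averages, but exponentially many at once.

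**Definition 2 (Statistical query learner).** An *$(R,B,\tau)$-SQ learner* is a randomized algorithm that makes $R$ adaptive queries and outputs a policy. A query consists of a policy $\pi$ and at most $e^B$ tests $v:\mathcal O\to[0,1]$. An oracle returns every $\mathbb E_M^\pi[v]$ to within $\tau$. The accuracy guarantee must hold for every such oracle whose answers are a function of the queries so far. The *size* of the learner is $\max\{R,B,1/\tau\}$.

**Definition 3 (Replicable and private learners).** A learner is *replicable with accuracy $\epsilon$* if the following holds for each $M\in\mathcal M$ with probability at least $0.9$. Two runs with the same random seed and independent episodes produce the same transcript, and its output is $\epsilon$-optimal.

A *user* for episode $t$ is any map from $(\pi_1,\dots,\pi_t)$ to a trajectory. A learner is *$\delta$-private* if replacing one of its $n$ users raises the probability $p$ of any set of transcripts to at most $e\,p+\delta$.

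Both notions constrain all deployed policies, not only the output.

## 3 ABC Representations

A *representation* consists of a hypothesis set $\mathcal F$ and the following known objects. Each $f\in\mathcal F$ has a predicted value $V_f\in[0,1]$, a policy $\pi_f$ and an estimation policy $\pi_{\rm est}(f)$. There is also an estimation function $\ell_g(o,f,v)\in[-1,1]$, where $v$ ranges over discriminators. In an MDP $M$, the *misfit* of $f$ on the data of $g$ is

$$\mathcal W(f,g)=\sup_v\Big(\mathbb E_M^{\pi_{\rm est}(g)}[\ell_g(o,f,v)]\Big)_+.$$

**Definition 4 (ABC and bilinear representations).** Let $d$ be a positive integer and $\kappa\in(0,1]$. Suppose that for every $g$ the class $\{\ell_g(\cdot,f,v)\}_{f,v}$ has a sup-norm cover of size $e^B$ at scale $(\kappa\epsilon)^2/(8d)$. The representation is *admissible for $M$ at accuracy $\epsilon$* if some coupling function $G$ satisfies the following.

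1. **Realizability.** Some $f^*$ has $V_{f^*}\ge V_M^*-\epsilon$ and $\mathcal W(f^*,g)=0$ for all $g$.
2. **Domination.** $\mathcal W(f,g)\ge G(f,g)^2$ for all $f,g$.
3. **Bellman dominance.** $|G(f,f)|\ge\kappa\,(V_f-J_M(\pi_f)-\epsilon)$ for all $f$.
4. **Dimension.** $\dim_{\rm FE}(\mathcal F,G,\kappa\epsilon)\le d$.

It is *bilinear for $M$*, of rank at most $d$, if in addition $\pi_{\rm est}(f)=\pi_f$ and

$$G(f,g)=\langle W(f),X(g)\rangle,\qquad \mathcal W(f,g)\ge|G(f,g)|$$

for some maps $W,X$ into the unit ball of $\mathbb R^d$.

An *ABC representation of $\mathcal M$* is a random representation that, for each $M\in\mathcal M$, is admissible with probability at least $0.9$. A *bilinear representation of $\mathcal M$* is defined likewise. The *size* is $\max\{d,B,1/\kappa\}$.

As usual, $G$, $W$ and $X$ may depend on $M$ and are unknown to the learner.

**Comparison with existing classes.** Definition 4 relaxes that of Chen et al. (2022) in three ways.

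- Planning is approximate. The policy $\pi_f$ need not be greedy, and conditions 1 and 3 concern the total return up to $\epsilon$.
- The estimation function may read a whole trajectory.
- The representation may be drawn at random.

For finite model classes, only the first relaxation is needed (Remark 14). The original classes are special cases.

**Proposition 5.** Consider an on-policy ABC class in the sense of Chen et al. (2022), with couplings $G_h$, constant $\kappa_0$, and a decomposable estimation function of norm at most $C\ge1$. It satisfies Definition 4 with

$$\kappa=\frac{\kappa_0}{HC},\qquad d=1+H\max_h\dim_{\rm FE}(\mathcal F,G_h,\kappa_0\epsilon/H).$$

The parameter $B$ is at most twice the metric entropy of its estimation function class at a polynomially small scale. For $V$-type classes, $\kappa$ is further divided by $\sqrt{H|\mathcal A|}$.

## 4 Algorithm and Main Results

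### 4.1 Optimistic Elimination

Algorithm 1 is a query version of OLIVE (Jiang et al., 2017) and OPERA (Chen et al., 2022). Our results show that, given a suitable representation, it learns every privately learnable class.

> **Algorithm 1.** Draw the representation and set $\tau=(\kappa\epsilon)^2/(8d)$. For $t=1,\dots,d+1$:
>
> 1. Among hypotheses with $\widehat{\mathcal W}(f,f^i)\le3\tau$ for all $i<t$, choose $f^t$ whose value is within $\epsilon$ of the supremum.
> 2. Query $\pi_{\rm est}(f^t)$ on a $\tau$-cover of $\{\ell_{f^t}(\cdot,f,v)\}_{f,v}$, rescaled to $[0,1]$. Use the answers to form the estimates $\widehat{\mathcal W}(\cdot,f^t)$.
> 3. Query the return of $\pi_{f^t}$.
>
> Output the policy $\pi_{f^t}$ with the largest reported return.

### 4.2 Equivalence Theorems

For a class $\mathcal M$ and accuracy $\epsilon$, define six complexities.

- $\mathsf{ABC}(\epsilon)$ and $\mathsf{Bil}(\epsilon)$ are the least sizes of an ABC and of a bilinear representation.
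- $\mathsf{SQ}(\epsilon)$ is the least size of an SQ learner.
- $\mathsf{Rep}(\epsilon)$, $\mathsf{Pure}(\epsilon)$ and $\mathsf{Priv}(\epsilon)$ are the least numbers $n$ of episodes for a replicable, a $0$-private and a $\frac1{20n}$-private learner.

**Theorem 6 (Characterization).** There is an absolute constant $c$ with the following property. For every class $\mathcal M$, every $\epsilon\le1/15$, and any two of the six complexities $\mathsf C,\mathsf C'$,

$$\mathsf C(15\epsilon)\le\big(2b\,\mathsf C'(\epsilon)/\epsilon\big)^c.$$

In the bilinear representation that we construct, the hypotheses are the models in $\mathcal M$. The low rank comes from the choice of an approximate planner $f\mapsto\pi_f$.

The next theorem places no restriction on the learner.

**Theorem 7 (Converse under realizability).** Let $\mathcal F$ be a finite class of models or action-value functions, with $|\mathcal F|\ge2$. Suppose some learner has accuracy $\epsilon\le1/15$ on $\mathcal M(\mathcal F)$ using $n$ episodes.

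1. All six complexities at accuracy $9\epsilon$ are at most $\mathrm{poly}(n,b,\log|\mathcal F|,1/\epsilon)$.
2. If $\mathcal F$ consists of models, it has a bilinear representation at accuracy $3\epsilon$ with
$$d=O(\log|\mathcal F|),\qquad \frac1\kappa=O\Big(\frac{n+1/\epsilon}{\epsilon}\log^3|\mathcal F|\Big),\qquad B=O\Big(\log\frac{n|\mathcal F|}{\epsilon}\Big).$$

Part 1 concerns the class of all MDPs realizing $\mathcal F$. It can fail for a subclass.

**Theorem 8 (Separation).** For every large $k$ there is a class of two-action MDPs with $H=2k+2$ and $b=O(k^2)$ such that:

1. its members have only $2^k$ distinct functions $Q^*$;
2. two episodes suffice to find an optimal policy with certainty;
3. all six complexities at accuracy $1/30$ are $2^{\Omega(k)}$.

In this class the learner must copy a string from one trajectory into a later policy. Approximate averages do not reveal any such string.

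### 4.3 Implications for Specific MDP Instances

**Corollary 9 (The two missing models).**

1. Suppose $Q_h^*(s,a)$ depends only on a known cell $\phi_h(s,a)\in\{1,\dots,Z\}$. This class has a bilinear representation of size $\mathrm{poly}(Z,b,1/\epsilon)$.
2. Deterministic MDPs whose $Q_h^*$ are linear in $p$ known features have a bilinear representation of rank $O(pH)$ and size $\mathrm{poly}(p,b,1/\epsilon)$.

Read in the other direction, Theorem 6 supplies algorithms.

**Corollary 10 (Private and replicable exploration).** Consider any class covered by Theorem 7 or Corollary 9, or by Proposition 5 with common hypotheses and estimation function. It has both a $0$-private learner and a replicable learner whose sample complexity is polynomial in $b$, $1/\epsilon$ and the stated parameters.

## 5 Conclusion and Future Work

Under Definition 4, FE dimension and bilinear rank explain the same problems, namely those that can be explored privately or replicably. These include every learnable class defined by realizability of a small hypothesis class. They do not include every learnable class.

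Three questions remain open. We do not know the optimal exponents in Theorem 6. Our reductions are not computationally efficient. We also do not know whether Theorem 6 extends to joint differential privacy, which protects only the actions shown to other users.

## References

- Beimel, Nissim, Stemmer (2019). Characterizing the sample complexity of pure private learners. *JMLR*.
- Blum, Ligett, Roth (2013). A learning theory approach to noninteractive database privacy. *JACM*.
- Bun, Gaboardi, Hopkins, Impagliazzo, Lei, Pitassi, Sivakumar, Sorrell (2023). Stability is stable. *STOC*.
- Calinescu, Karloff, Rabani (2001). Approximation algorithms for the 0-extension problem. *SODA*.
- Chen, Li, Yuan, Gu, Jordan (2022). A general framework for sample-efficient function approximation in reinforcement learning. arXiv:2209.15634.
- Chen, Rakhlin (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. *COLT*.
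- Dong, Van Roy, Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Du, Kakade, Lee, Lovett, Mahajan, Sun, Wang (2021). Bilinear classes. *ICML*.
- Eaton, Hussing, Kearns, Sorrell (2023). Replicable reinforcement learning. *NeurIPS*.
- Esfandiari, Kalavasis, Karbasi, Krause, Mirrokni, Velegkas (2023). Replicable bandits. *ICLR*.
- Foster, Golowich, Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. *COLT*.
- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Ghazi, Kumar, Manurangsi (2021). User-level differentially private learning via correlated sampling. *NeurIPS*.
- Haussler, Welzl (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.*
- Hegedüs (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
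- Impagliazzo, Lei, Pitassi, Sorrell (2022). Reproducibility in learning. *STOC*.
- Jiang, Krishnamurthy, Agarwal, Langford, Schapire (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. *NeurIPS*.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith (2011). What can we learn privately? *SIAM J. Comput.*
- Kearns (1998). Efficient noise-tolerant learning from statistical queries. *JACM*.
- Lattimore, Szepesvári (2020). Exploration by optimisation in partial monitoring. *COLT*.
- Li, Kamath, Foster, Srebro (2022). Understanding the eluder dimension. *NeurIPS*.
- Liu, Wei, Zimmert (2025). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- McSherry, Talwar (2007). Mechanism design via differential privacy. *FOCS*.
- Sun, Jiang, Krishnamurthy, Agarwal, Langford (2019). Model-based RL in contextual decision processes. *COLT*.
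- Vietri, Balle, Krishnamurthy, Wu (2020). Private reinforcement learning with PAC and regret guarantees. *ICML*.
- Weisz, Amortila, Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Wen, Van Roy (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Math. Oper. Res.*

# Appendix

§A reviews related work. §B proves Theorems 6–8, §C treats the specific models, and §D proves the lemmas.

## A Related Work

**Structural conditions.** Li et al. (2022) show that the eluder dimension of a fixed function class can be exponentially smaller than its generalized rank. This is consistent with Theorem 6, because we may change the planner and our bilinear form need only lie below the misfit. The estimation function we construct is a trajectory version of the witnessed misfit of Sun et al. (2019).

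**Decision-estimation coefficients.** The closest interactive work is that of Chen and Rakhlin (2025), who bound query-based and locally private decision making by variants of the DEC. Liu et al. (2025) obtain model-free bounds by grouping models that share a value function. Our proof of Theorem 7(1) uses the same grouping, together with the exploration-by-optimization principle of Lattimore and Szepesvári (2020). A fixed-point argument handles the fact that a mixture of MDPs is not an MDP. Theorem 7(2) is a noisy version of the halving argument of Hegedüs (1995).

**Privacy and replicability.** For a fixed i.i.d. source, several of the implications in Theorem 6 have known analogues:

- statistical queries (Kearns, 1998) are equivalent to local privacy (Kasiviswanathan et al., 2011);
- statistical queries can be answered replicably (Impagliazzo et al., 2022);
- replicability implies privacy (Ghazi et al., 2021), and the converse holds (Bun et al., 2023).

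Our voting step follows this literature. Our empirical centers follow Blum et al. (2013), and random representations are in the spirit of Beimel et al. (2019). Those results do not cover exploration, where earlier data determine the law of later data.

Our replicability requirement is the policy analogue of that of Esfandiari et al. (2023); see Eaton et al. (2023) for tabular RL. Publishing private policies is the usual route to the joint privacy of Vietri et al. (2020).

## B Proof of Main Results

### B.1 Proof of Theorem 6

We convert each kind of object into an SQ learner, and an SQ learner into each kind of object.

**Step 1: From an ABC representation to queries.** Run Algorithm 1 with tolerance $\tau$, and suppose the representation is admissible for $M$.

Each estimated misfit has error at most $3\tau$: the cover contributes $\tau$ and the rescaled answer contributes $2\tau$. So $f^*$ is never removed, and $V_{f^t}\ge V_M^*-2\epsilon$. By domination,

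$$\sum_{i<t}G(f^t,f^i)^2\le6d\tau\le(\kappa\epsilon)^2.$$

Suppose $V_{f^t}-J_M(\pi_{f^t})>2\epsilon$ for all $t\le d+1$. Then $|G(f^t,f^t)|>\kappa\epsilon$ for all $t$, contradicting the dimension bound. Hence some $\pi_{f^t}$ is $4\epsilon$-optimal. The final selection loses at most $2\tau\le\epsilon$. We obtain a $(2d+2,B,\tau)$-SQ learner with accuracy $5\epsilon$.

**Step 2: From privacy to queries.** Take a $\delta$-private learner with $n$ episodes and $\delta\le1/(20n)$. We run it on synthetic trajectories generated from query answers, and show that the law of its transcript changes by at most $0.1$ in TV.

Let $a(z\mid o)$ be the probability of transcript $z$ when the learner is fed the fixed sequence $o\in\mathcal O^n$. If instead each $o_i$ is drawn from a law $P_i(\cdot\mid z_{\le i})$, the pair $(z,o)$ has probability

$$a(z\mid o)\prod_iP_i(o_i\mid z_{\le i}).\tag{2}$$

*The tests.* Fix a trajectory $o^\circ$ and set $\tau=1/(100n)$. Given $t$, $z$ and the other trajectories $o_{-t}$, write $a^\circ=a(z\mid o_{-t},o^\circ)$. Define

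$$v_{z,o_{-t}}(o_t)=\min\Big\{1,\frac{a(z\mid o_{-t},o_t)}{e\,a^\circ}\Big\},$$

with value zero when $a^\circ=0$. Then

$$a(z\mid o_{-t},o_t)=e\,a^\circ\,v_{z,o_{-t}}(o_t)+\big(a(z\mid o_{-t},o_t)-e\,a^\circ\big)_+.\tag{3}$$

There may be too many such tests, so we thin them. We use the net theorem of Haussler and Welzl (1987). For any probability measure and any set system of VC dimension $D$, some $O(D\zeta^{-1}\log(D/\zeta))$ points meet every set of probability greater than $\zeta$.

Fix $z_{\le t}$ and $o_{-t}$, and take the measure $a(\cdot\mid o_{-t},o^\circ)$ conditioned on $z_{\le t}$. Cases where this prefix has probability zero are skipped. The sets

$$\{z:|\langle\Delta,v_{z,o_{-t}}\rangle|>2\tau\},\qquad\Delta\in\mathbb R^{\mathcal O},$$

are preimages of unions of two half-spaces, so their VC dimension is $O(|\mathcal O|)$. Take a net for them with $\zeta=\tau|\mathcal O|^{-n}$. Let $\mathcal V(z_{\le t})$ collect the corresponding tests over all $o_{-t}$. Then $\log|\mathcal V(z_{\le t})|=O(nb)$.

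*The simulation.* When the learner announces $\pi_t$, query it with $\mathcal V(z_{\le t})$. Choose, by a fixed rule, a law $\widetilde P_t$ on $\mathcal O$ that matches all answers to within $\tau$. The true law is one such choice. Feed the learner a draw from $\widetilde P_t$.

For a fixed oracle, $\widetilde P_t$ is a function of $z_{\le t}$. The difference $\Delta_t=P_M^{\pi_t}-\widetilde P_t$ satisfies $|\langle\Delta_t,v\rangle|\le2\tau$ for all $v\in\mathcal V(z_{\le t})$. Apply the net property to each prefix and average over prefixes. For every $o_{-t}$, this gives

$$\sum_za^\circ\,\mathbf 1\{|\langle\Delta_t,v_{z,o_{-t}}\rangle|>2\tau\}\le\zeta.\tag{4}$$

*The hybrid argument.* Let $\mathbb H_t$ be the transcript law when the first $t$ episodes are synthetic and the rest are real. The hybrids $\mathbb H_{t-1}$ and $\mathbb H_t$ use the same laws $P_i$ for $i\ne t$. Put $w=\prod_{i\ne t}P_i(o_i\mid z_{\le i})$. By (2),

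$$\mathbb H_{t-1}(z)-\mathbb H_t(z)=\sum_{o_{-t}}w\sum_{o_t}\Delta_t(o_t)\,a(z\mid o_{-t},o_t).$$

We bound the contribution of each term of (3) to the $\ell_1$ norm of this difference.

For the first term, $\sum_{z,o_{-t}}w\,a^\circ=1$, because this is the law of an interaction in which user $t$ always answers $o^\circ$. Also $w\le1$ and $|\langle\Delta_t,v\rangle|\le1$. So (4) gives

$$e\sum_{z,o_{-t}}w\,a^\circ\,|\langle\Delta_t,v_{z,o_{-t}}\rangle|\le e\,(2\tau+|\mathcal O|^n\zeta)=3e\tau.$$

For the second term, let $Q$ be either $P_M^{\pi_t}$ or $\widetilde P_t$. Realize the response laws by independent random users $u=(u_1,\dots,u_n)$, with user $t$ following $Q$. Let $u^\circ$ replace user $t$ by the constant $o^\circ$. Then

$$\sum_{z,o}w\,Q(o_t)\big(a(z\mid o)-e\,a^\circ\big)_+=\mathbb E_u\sum_z\big(a(z\mid u(z))-e\,a(z\mid u^\circ(z))\big)_+\le\delta.$$

The inequality is privacy, applied to the set of $z$ where the summand is positive. The two choices of $Q$ contribute at most $2\delta$ together.

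Thus $\mathrm{TV}(\mathbb H_{t-1},\mathbb H_t)\le5\tau+\delta$, and $\mathrm{TV}(\mathbb H_0,\mathbb H_n)\le0.1$. We obtain an $(n,O(nb),1/(100n))$-SQ learner whose success probability is at most $0.1$ lower than that of the private learner.

**Step 3: Making the run canonical.** Take an $(R_0,B,\tau_0)$-SQ learner whose output is $\epsilon$-optimal with probability at least $1/2$. Fix $\eta\in(0,1/2)$.

Run $\lceil\log_2(1/\eta)\rceil$ independent copies, query the return of each output, and keep the best. The new learner has

$$R=(R_0+1)\lceil\log_2(1/\eta)\rceil,\qquad\tau=\min\{\tau_0,\epsilon/2\}.$$

Its output is $2\epsilon$-optimal with probability at least $1-\eta$, and the return of that output is among the queried quantities.

We round its answers using the following lemma of Calinescu et al. (2001).

**Lemma 11 (Random rounding).** Given $N$ centers in a metric space, draw a uniformly random ordering of them and an independent $r\sim\mathrm{Unif}[\tau/2,\tau]$. Round a point to the first center within distance $r$. Fix a point $y$ within $\tau/2$ of some center. Except with probability $4\gamma(1+\log N)/\tau$, all points within $\gamma$ of $y$ are rounded to the same center.

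Let $m=\lceil2(B+2)/\tau^2\rceil$. For any query, take as centers the vectors of empirical test averages of the $N=|\mathcal O|^m$ sequences in $\mathcal O^m$. By Hoeffding's inequality and a union bound, the vector of test means of any law on $\mathcal O$ is within $\tau/2$ of a center in sup norm. Set

$$\gamma=\frac{\eta\tau}{4R(1+\log N)}.$$

Let the seed $\omega$ consist of the learner's randomness and an independent ordering and radius for each round. For $f\in\mathcal M$, the *$f$-run* answers each query by rounding its exact vector of means under $f$. Given $\omega$, this run is deterministic, and its answers have error at most $\tau$ for $f$.

Call $\omega$ *good for $M$* if both of the following hold:

- the output of the $M$-run is $2\epsilon$-optimal in $M$;
- in every round of the $M$-run, all vectors within $\gamma$ of the exact vector are rounded identically.

The query in round $t$ is independent of that round's ordering and radius. By Lemma 11 and a union bound, $\omega$ is good with probability at least $1-2\eta$.

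**Step 4: The bilinear representation.** Fix $\omega$ and take $\mathcal F=\mathcal M$. Let $\pi_1^f,\dots,\pi_R^f$ be the policies queried in the $f$-run, and let $\widehat\pi^f$ be its output. Define

$$\pi_f=\pi_{\rm est}(f)=(1-\epsilon)\widehat\pi^f+\frac\epsilon R\sum_{t=1}^R\pi_t^f,\qquad V_f=J_f(\pi_f).$$

Let $w_t^g$ be the weight of the component $\pi_t^g$ in $\pi_g$, as in (1). A discriminator selects a round $t$, a test $v$ from that round of the $g$-run, and a sign. Set

$$\ell_g\big(o,f,(t,v,\pm)\big)=\pm\Big(\frac\epsilon R\,\mathbb E_f^{\pi_t^g}[v]-w_t^g(o)\,v(o)\Big).$$

By (1),

$$\mathcal W(f,g)=\frac\epsilon R\max_{t,v}\Big|\mathbb E_f^{\pi_t^g}[v]-\mathbb E_M^{\pi_t^g}[v]\Big|.\tag{5}$$

For fixed $g$, there are at most $2Re^B$ estimation functions up to additive constants. Their metric entropy at scale $\rho\le1$ is therefore $O(B+\log(2R/\rho))$.

Now suppose $\omega$ is good for $M$. The *level* of $f$ is the first round in which the $f$-run and the $M$-run receive different answers, if there is one. Put $\kappa=\epsilon\gamma/R$. Let $X(f)$ be the $t$-th basis vector of $\mathbb R^R$ if $f$ has level $t$, and zero if $f$ has no level. Put $W(f)=\kappa X(f)$ and $G(f,g)=\langle W(f),X(g)\rangle$. We check Definition 4 at accuracy $3\epsilon$.

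*Realizability.* Take $f^*=M$. Its misfit is zero by (5), and $V_{f^*}\ge V_M^*-3\epsilon$.

*Domination.* The value $G(f,g)$ is zero unless $f$ and $g$ have a common level $t$, in which case it is $\kappa$. In that case the $f$-, $g$- and $M$-runs agree before round $t$, so all three make the same query in round $t$. The exact vectors of $f$ and $M$ on this query round differently, so they differ by more than $\gamma$. By (5), $\mathcal W(f,g)\ge\kappa$. Hence $\mathcal W\ge|G|\ge G^2$.

*Bellman dominance.* If $f$ has a level, then $G(f,f)=\kappa$, which suffices because $V_f\le1$. Otherwise the $f$- and $M$-runs have the same output and the same reported return for it. The returns of that output in $f$ and in $M$ then differ by at most $2\tau$. So $V_f-J_M(\pi_f)\le2\tau+\epsilon\le2\epsilon$.

*Dimension.* In a sequence as in Definition 1, each $f_t$ with $t\ge2$ has a level that no predecessor has. So the FE dimension is at most $R+1$.

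**Step 5: Replicability and privacy.** Implement each query of Step 3 with $O((B+\log(R/\eta))/\gamma^2)$ episodes, and round the vector of empirical averages.

With probability at least $1-\eta$, all these vectors are within $\gamma$ of the exact ones. If $\omega$ is also good, the run equals the $M$-run. So two runs with the same seed agree, and give a $2\epsilon$-optimal output, with probability at least $1-4\eta$.

**Lemma 12 (Voting).** Suppose two runs of an $n$-episode learner with the same seed agree and are $\epsilon$-optimal with probability at least $1-\beta$. Then some $0$-private learner with $O(n^2(nb+\log(1/\beta)))$ episodes is $\epsilon$-optimal with probability at least $1-4\beta$.

**Step 6: Combining the steps.** Start with any of the six objects at accuracy $\epsilon$. Each yields an SQ learner of polynomial size whose output is $5\epsilon$-optimal with probability at least $1/2$:

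- for a representation, use Step 1;
- for a private learner, use Step 2;
- for a replicable learner, use Lemma 12 with $\beta=0.1$ and then Step 2.

Now apply Steps 3–5 with $5\epsilon$ in place of $\epsilon$ and $\eta=1/160$, followed by Lemma 12 with $\beta=1/40$. This produces all six objects at accuracy $15\epsilon$ with success probability at least $0.9$. Since $\log N=mb$, every parameter is polynomial in $b$, $1/\epsilon$ and the original complexity. ∎

### B.2 Proof of Theorem 7

**Part 1.** Repeat the given learner $O(\log(1/\epsilon))$ times, evaluate its outputs by sampling, and commit to the best. This gives a procedure $\mathsf L$ that plays $T=\widetilde O((n+\epsilon^{-2})/\epsilon)$ episodes. Its expected average return is at least $V_M^*-2\epsilon$ for every $M\in\mathcal M(\mathcal F)$.

**Lemma 13.** For every distribution $\mu$ on $\mathcal F$ there are a policy $\pi$ and functions $g_f:\mathcal O\to[-1,1]$ with $\sum_f\mu(f)g_f\equiv0$ such that

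$$V_M^*-J_M(\pi)\le2\epsilon+4TH\,\mathbb E_M^\pi[g_f]\quad\text{whenever }M\text{ realizes }f.$$

Run exponential weights on $\mathcal F$ for $R$ rounds. In round $t$, apply Lemma 13 to the current weights $\mu_t$, obtaining $\pi_t$ and $g_{t,f}$. Query $\pi_t$ with the tests $(1+g_{t,f})/2$. This estimates each $\mathbb E_M^{\pi_t}[g_{t,f}]$ to within $2\tau$. Use the estimates, clipped to $[-1,1]$, as gains.

Exponential weights has regret at most $\sqrt{2R\log|\mathcal F|}$, and the exact gains have $\mu_t$-average zero. For a hypothesis $f$ realized by $M$, it follows that

$$\frac1R\sum_t\mathbb E_M^{\pi_t}[g_{t,f}]\le4\tau+\sqrt{\frac{2\log|\mathcal F|}{R}}.$$

Take $\tau=\epsilon/(32TH)$ and $R=\lceil128\,T^2H^2\epsilon^{-2}\log|\mathcal F|\rceil$. By Lemma 13, the uniform mixture of the $\pi_t$ is $3\epsilon$-optimal. This is an SQ learner with $B=\log|\mathcal F|$. Steps 3–5 of §B.1 finish the proof.

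**Part 2.** Set $\tau=1/(60n)$. Maintain a set $S$ containing the true model $M$, starting from $S=\mathcal F$.

For every policy $\pi$, let $\bar P^\pi$ minimize $\sum_{f\in S}\mathrm{TV}(P_f^\pi,P)$ over laws $P$ on $\mathcal O$. Consider the given learner in the simulated environment $\pi\mapsto\bar P^\pi$. Let $q$ be the law of its policy in a uniformly random episode, and let $\bar\pi$ be the corresponding mixture.

Query $\bar\pi$ with the tests $\mathbf 1\{f(o)>f'(o)\}$ for $f,f'\in S$, where $f(o)$ is the environment factor of the trajectory law. Let $S'$ be the set of models in $S$ that match all answers to within $\tau$. Then $M\in S'$, and every $f\in S'$ satisfies

$$\mathbb E_{\pi\sim q}\mathrm{TV}(P_f^\pi,P_M^\pi)=\mathrm{TV}(P_f^{\bar\pi},P_M^{\bar\pi})\le2\tau.\tag{6}$$

If $|S'|<\frac34|S|$, replace $S$ by $S'$ and repeat. Otherwise, return the output of a fresh simulated run. This takes $O(\log|\mathcal F|)$ queries.

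To analyze the last round, put $D_\pi=\mathrm{TV}(\bar P^\pi,P_M^\pi)$. Minimality and the triangle inequality give

$$0\ge\sum_{f\in S}\big[\mathrm{TV}(P_f^\pi,\bar P^\pi)-\mathrm{TV}(P_f^\pi,P_M^\pi)\big]\ge\big(|S'|-|S\setminus S'|\big)D_\pi-2\sum_{f\in S'}\mathrm{TV}(P_f^\pi,P_M^\pi).$$

Since $|S'|-|S\setminus S'|\ge\frac23|S'|$, inequality (6) yields $\mathbb E_{\pi\sim q}D_\pi\le6\tau$. Couple a simulated run with a real one, episode by episode. They differ with probability at most $6n\tau=0.1$. So the output is $\epsilon$-optimal with probability at least $0.8$.

Apply Steps 3–4 with $\eta=1/20$, using as centers the exact vectors of the models in $\mathcal F$. Then $N=|\mathcal F|$, and the stated parameters follow. ∎

**Remark 14.** For a finite model class, two of the three relaxations in §3 can be removed at polynomial cost.

*Randomness.* Take $\eta=\epsilon/2$. By a Chernoff bound, there are $K=O(\epsilon^{-1}\log|\mathcal F|)$ seeds such that, for every $M$, at most a $2\epsilon$ fraction are not good. Let $\pi_f$ be the uniform mixture of the $K$ policies from Step 4, and pool their tests using (1). Define the level of $f$ as the pair $(j,t)$, where $j$ is the first good seed under which $f$ has a level and $t$ is that level. The checks in Step 4 then hold for every $M$, with accuracy $5\epsilon$, rank $KR$ and constant $\kappa/K$.

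*Whole trajectories.* Let $v_{f,f'}(x,y)=\mathbf 1\{P_f(y\mid x)>P_{f'}(y\mid x)\}$. Use the one-step estimation functions

$$\mathbb E_{y\sim P_f(\cdot\mid x_h)}[v_{f,f'}(x_h,y)]-v_{f,f'}(x_h,y_h),$$

with discriminator $(h,f')$. They have mean zero when $f=M$. When $f'=M$, their means are the expected one-step TV distances, which sum over $h$ to at least $\mathrm{TV}(P_f^{\pi_g},P_M^{\pi_g})$. By (1), this is at least (5). So domination holds after dividing $\kappa$ by $H$.

### B.3 Proof of Theorem 8

An MDP in the class is indexed by a secret $\theta\in\{0,1\}^k$ and a function $\sigma:\{0,1\}^k\to\{0,1\}^k$. The state records all past actions. The first two actions select one of three branches, and the remaining $2k$ actions spell a pair $(x,y)$ of $k$-bit strings. Only the last transition depends on $(\theta,\sigma)$.

- In branch 1, the final state displays $(x',\sigma(x'))$ for a uniformly random $x'$.
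- In branch 2, it displays $\theta$ if $y=\sigma(x)$, and a blank otherwise.
- In branch 3, the reward is one if $x=\theta$.

All other rewards are zero, so $Q^*$ depends only on $\theta$. A learner can obtain a valid pair in branch 1 and enter it in branch 2, which reveals $\theta$. This proves claims 1 and 2.

For claim 3, define a null environment. It displays a uniform pair in branch 1, a blank in branch 2, and never pays. Let the oracle give the null answers whenever they are within tolerance, and exact answers otherwise. Fix an SQ learner's seed, which fixes its run on null answers. Draw $\theta$ and $\sigma$ uniformly.

Consider one query of that run.

- For each test, the contribution of branch 1 is an average of $2^k$ independent terms in $[0,1]$, and its mean is the null contribution. It deviates by more than $\tau/2$ with probability at most $2\exp(-2^{k-1}\tau^2)$.
- The probability that the policy enters a correct string in branch 2 or 3 has expectation at most $2^{-k}$. It exceeds $\tau/2$ with probability at most $2^{1-k}/\tau$.

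Outside these events, the null answers are within tolerance. The output of the null run has return at least $1/2$ with probability at most $2^{1-k}$. So the learner finds a $1/2$-optimal policy with probability at most

$$R\big(2e^{B-2^{k-1}\tau^2}+2^{1-k}/\tau\big)+2^{1-k}.$$

This tends to zero if $R,B,1/\tau\le2^{k/4}$. Hence $\mathsf{SQ}(1/2)\ge2^{k/4}$ for large $k$, and Theorem 6 gives claim 3. ∎

## C Proofs for Specific Examples

### C.1 Proof of Proposition 5

Abbreviate the original estimation function $\ell_{h,g}(o_h,f_{h+1},g'_h,v)$ as $\ell(f,g')$. Let $m(f,g')$ be its conditional mean given $(s_h,a_h)$. Decomposability provides an operator $\mathcal T$ with

$$\ell(f,g')=m(f,g')+\ell(f,\mathcal Tf),\qquad\mathcal Tf^*=f^*.$$

In particular, $m(f,\mathcal Tf)=0$. Treat $(h,g',v)$ as the discriminator and define

$$\ell'=\big(\|\ell(f,f)\|^2-\|\ell(f,g')\|^2\big)/C^2.$$

Its mean is $\mathbb E[\|m(f,f)\|^2-\|m(f,g')\|^2]/C^2$, which is largest at $g'=\mathcal Tf$. Therefore

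$$\mathcal W(f,g)=\sup_{h,v}\mathbb E\|m(f,f)\|^2/C^2.$$

This vanishes at $f^*$. By the original domination condition, it is at least $G^2$ for $G=\max_h|G_h|/C$.

The gap $V_f-J_M(\pi_f)$ is the sum of the $H$ average Bellman errors, each at most $|G_h(f,f)|/\kappa_0$. This gives Bellman dominance.

In an FE sequence for $G$, assign each index $t\ge2$ to a step $h$ attaining the maximum for its witness. The indices assigned to $h$ form an FE sequence for $G_h$, which gives the bound on $d$. Covering the two terms of $\ell'$ separately gives the bound on $B$.

For a $V$-type class, let $\pi_{\rm est}(g)$ follow $\pi_g$ except for a uniform action at a uniformly random step. Multiply $\ell'$ by the weight $w_h$ from (1). The misfit is then at least $G_h^2/(H|\mathcal A|C^2)$ for every $h$. ∎

### C.2 Proof of Corollary 9

By Steps 3–4 of §B.1, it suffices to give SQ learners.

**Aggregation.** We use pointwise optimism, as in Dong et al. (2019). Write $Q_h^*(s,a)=\theta_h(\phi_h(s,a))$. Maintain a table $Q_h(j)\ge\theta_h(j)$, initially equal to one. Let $V_h$ and $\pi$ be its greedy values and policy, with $V_{H+1}=0$.

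Put $\xi=\epsilon/(3HZ)$. One query with tolerance $\xi/3$ estimates, to within $\xi$, all the numbers

$$e_{h,j}=\mathbb E_M^\pi\big[\mathbf 1\{\phi_h(s_h,a_h)=j\}\,(Q_h(j)-r_h-V_{h+1}(s_{h+1}))\big].$$

Since $V_{h+1}\ge V_{h+1}^*$, we have $e_{h,j}\le Q_h(j)-\theta_h(j)$.

If some estimate is at least $2\xi$, lower that entry by $\xi$ and repeat. This preserves optimism and happens at most $HZ/\xi$ times. Otherwise, output $\pi$, which satisfies

$$V_M^*-J_M(\pi)\le V_1(s_1)-J_M(\pi)=\sum_{h,j}e_{h,j}\le\epsilon.$$

**Deterministic linear $Q^*$.** Wen and Van Roy (2017) give an algorithm for deterministic systems with realizable $Q^*$. Its number of suboptimal episodes is at most the eluder dimension of the value class, which here is at most $pH$.

It uses deterministic policies. Each of its episodes can therefore be recovered from one query, with the indicators of all trajectories as tests and tolerance $1/3$. Run $pH+1$ episodes and output the best action sequence. This is a $(pH+1,b,1/3)$-SQ learner. ∎

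## D Proof of Technical Lemmas

### D.1 Proof of Lemma 11

Let $c^*$ be the first center within $r+\gamma$ of $y$. If it is within $r-\gamma$ of $y$, then every point within $\gamma$ of $y$ rounds to $c^*$. Otherwise, $|r-\mathrm{dist}(y,c^*)|\le\gamma$.

For the $j$-th nearest center to cause this failure, two independent events must occur. The radius must lie in a fixed interval of length $2\gamma$, and the center must precede all $j-1$ nearer ones. Their joint probability is at most $4\gamma/(\tau j)$. Summing over $j\le N$ gives the bound. ∎

### D.2 Proof of Lemma 12

Run $K$ copies of the learner with a common seed. In each of the $n+1$ rounds, every copy votes for the policy it would announce.

Given the seed, at most $|\mathcal O|^n$ policies can be proposed in a round, over all possible data. Select one of them with probability proportional to $\exp(\text{votes}/(2n+2))$, which is the mechanism of McSherry and Talwar (2007). In the first $n$ rounds, run the selected policy $K$ times and give one trajectory to each copy. Output the last selection.

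*Privacy.* Fix the seed and a transcript. Replacing one user changes the data of one copy, so it changes each vote count by at most one. Each selection probability then changes by a factor of at most $e^{1/(n+1)}$. Multiplying over rounds and averaging over seeds gives $0$-privacy.

*Accuracy.* For a seed $\omega$, let $p_\omega$ be the largest probability of a single transcript with $\epsilon$-optimal output. The hypothesis implies $\mathbb E\,p_\omega\ge1-\beta$. So $p_\omega\ge0.7$, except with probability $10\beta/3$.

Fix such a seed and its transcript $z^*$. For each copy, draw in advance independent trajectories from the policies in $z^*$, to be used while the selections follow $z^*$. Except with probability $e^{-0.02K}$, at least $0.6K$ copies vote for $z^*$ throughout.

In that case $z^*$ leads by $0.2K$ votes in every round. The selections leave it with probability at most

$$(n+1)\exp\Big(nb-\frac{0.1K}{n+1}\Big).$$

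Taking $K=O(n(nb+\log(1/\beta)))$ makes these last two failure probabilities sum to at most $2\beta/3$. ∎

### D.3 Proof of Lemma 13

We first prove the inequality on average over a finitely supported prior $\nu$ on pairs $(f,M)$ with $M$ realizing $f$.

**A fixed point.** For a Markov policy $\pi$, let $d^\pi(x,y)$ be the probability of the transition $(x,y)$, averaged over $\nu$. Let $d^\pi(x)$ be its marginal. For any MDP $\bar M$, let $c_{\bar M}(x)$ be the expected number of visits to $x$ per episode when $\mathsf L$ runs in $\bar M$. Both $d^\pi$ and $c_{\bar M}$ are continuous in their arguments.

We seek $(\pi,\bar M)$ such that

$$d^\pi(x)\,P_{\bar M}(y\mid x)=d^\pi(x,y),\qquad \pi_h(a\mid s)\sum_{a'}c_{\bar M}(h,s,a')=c_{\bar M}(h,s,a).$$

Given $\pi$, the first system has a nonempty convex set of solutions $\bar M$. Given $\bar M$, the second has a nonempty convex set of solutions $\pi$. Both correspondences have closed graphs, so Kakutani's theorem gives a joint solution.

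At this solution, $d=d^\pi$ and $c_{\bar M}$ satisfy the same forward recursion, namely that of $\pi$ in $\bar M$. Hence they are equal. In particular, $\mathbb E_\nu J_M(\pi)$ equals the expected average return of $\mathsf L$ in $\bar M$.

**One MDP for each hypothesis.** Let $d_f$ be defined like $d$, but conditionally on $f$. Define $M_f$ by

$$P_{M_f}(y\mid x)=d_f(x,y)/d_f(x).$$

Where $d_f(x)=0$, use the kernel of any MDP realizing $f$.

At each $x$, this kernel is a convex combination of kernels of MDPs realizing $f$. Realizing $f$ is a separate convex constraint at each $x$: either equality with a given kernel, or the Bellman equation

$$\mathbb E\big[r+\max_{a'}f_{h+1}(s',a')\big]=f_h(s,a).$$

So $M_f$ realizes $f$. All MDPs realizing $f$ have the same optimal value, which we call $V_f$.

Let $Q$ be the trajectory law of $\pi$ averaged over $\nu$, and let $Q_f$ be this law conditional on $f$. We have

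$$d(x)\,|P_{\bar M}(y\mid x)-P_{M_f}(y\mid x)|\le|d(x,y)-d_f(x,y)|+|d(x)-d_f(x)|\,P_{M_f}(y\mid x).$$

Couple the runs of $\mathsf L$ in $\bar M$ and $M_f$ transition by transition. By the last display, they differ with probability at most

$$T\sum_xd(x)\,\mathrm{TV}\big(P_{\bar M}(\cdot\mid x),P_{M_f}(\cdot\mid x)\big)\le2TH\,\mathrm{TV}(Q,Q_f).$$

Since $\mathsf L$ earns at least $V_f-2\epsilon$ on average in $M_f$,

$$\mathbb E_\nu[V_M^*-J_M(\pi)]\le2\epsilon+2TH\,\mathbb E_\nu\mathrm{TV}(Q,Q_f).\tag{7}$$

**The functions $g_f$.** Let $\Lambda$ be the joint law of $(f,o)$, and let $\nu_{\mathcal F}$ be its first marginal. Then

$$\mathbb E_\nu\mathrm{TV}(Q,Q_f)=\mathrm{TV}(\Lambda,\nu_{\mathcal F}\otimes Q)\le\mathrm{TV}(\Lambda,\mu\otimes Q)+\mathrm{TV}(\mu,\nu_{\mathcal F})\le2\,\mathrm{TV}(\Lambda,\mu\otimes Q).$$

Let $E$ be the set of pairs where $\Lambda$ exceeds $\mu\otimes Q$, and put

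$$g_f(o)=\mathbf 1_E(f,o)-\sum_{f'}\mu(f')\,\mathbf 1_E(f',o).$$

These functions lie in $[-1,1]$ and have $\mu$-average zero. Also $\mathbb E_\Lambda[g]=\mathrm{TV}(\Lambda,\mu\otimes Q)$. With (7), this gives

$$\mathbb E_\nu\big[V_M^*-J_M(\pi)-4TH\,\mathbb E_M^\pi[g_f]\big]\le2\epsilon.\tag{8}$$

**Removing the prior.** Put $u_f(o)=\pi(o)g_f(o)$ and let $\pi$ range over all policies. The pairs $(\pi,u)$ satisfying

$$|u_f(o)|\le\pi(o),\qquad\sum_f\mu(f)\,u_f(o)=0$$

form a compact convex set. The left side of (8) is continuous and affine in $(\pi,u)$, and it is affine in $\nu$. By the minimax theorem, a single pair satisfies (8) for every $\nu$. Taking $\nu$ to be a point mass and $g_f=u_f/\pi$ proves the lemma. ∎
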